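\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Fb}{\bar F}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\title{A Sharp Collapse Threshold for Constant-Step Online $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Online $k$-means with a nonvanishing learning rate is a standard way to train a vector-quantization codebook, but its ergodic theory has been confined to bounded data.
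We determine its long-run behavior for unbounded data with regular tails.
An integral test on the tail gives a critical step $a_c$ that does not depend on the number of codes.
Below $a_c$ the algorithm is ergodic and keeps every code in use.
Above $a_c$ all codes but one escape to infinity in probability, and the quantizer becomes no better than a single code.
Gaussian mixtures and positive log-concave densities are stable at every step size.
Power-law data cause collapse at every step size and every tail index, even though the observations are i.i.d.
These last two conclusions extend to minibatches and to exponential-moving-average updates.
In the stable regime with nondegenerate critical points, a small step $a$ multiplies the distortion by $1+a/2+o(a)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Online $k$-means keeps $k$ codes in $\R^d$ and moves the nearest one toward each new observation \citep{MacQueen1967}.
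In competitive learning, and in the codebook updates of vector-quantized autoencoders \citep{Oord2017}, the learning rate does not vanish.
The codes then never settle, and one hopes that they fluctuate around a good quantizer.
For compactly supported data, \citet{BoutonPages1997} proved that a stationary regime is reached.
We know of no corresponding result for unbounded data, Gaussian data included.
When does constant-step online $k$-means keep its codebook?

One difficulty is that the distortion does not penalize a lost code.
For centered data with finite variance, place one code at $0$ and another at $y$.
As $|y|\to\infty$, the distortion stays bounded and its gradient tends to zero.
Descent therefore gives no confinement, and the usual dissipativity conditions of stochastic approximation fail.
Competition adds a further difficulty: a remote code can be screened by another code and receive only observations that push it farther out.

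The basic recursion has step $a\in(0,1]$, i.i.d.\ observations $\xi_n$, and updates only the code $I_n$ nearest to $\xi_n$:
\begin{equation}\label{eq:basic}
X_{n,I_n}=(1-a)X_{n-1,I_n}+a\xi_n .
\end{equation}
Write $\Fb(t)=\Pp(|\xi|>t)$.
Heuristically, an observation of norm $t/a$ throws a central code to distance $t$.
That code then waits about $1/\Fb(t/2)$ steps before it wins again.
Multiplying the ejection rate by the waiting time and summing over scales suggests the threshold
\begin{equation}\label{eq:ac}
a_c=\sup\Bigl\{a\in(0,2):\ \int_1^\infty\frac{\Fb(t/a)}{\Fb(t/2)}\,\frac{\mathrm dt}{t}<\infty\Bigr\},
\qquad \sup\varnothing=0 .
\end{equation}

We prove that~\eqref{eq:ac} is the exact threshold for data with regular tails, in every dimension and for every $k\ge2$.
For $a>a_c$, we read the observations backward in time and find many isolated outliers, each of which strands a code until the present.
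For $a<a_c$, we give each code a convex energy slightly larger than its waiting time.
Screening cannot block the decrease of the total energy, because some remote code always receives observations from its inner side.

\paragraph{Contributions.}
\textbf{A sharp threshold.} Theorems~\ref{thm:collapse}--\ref{thm:stable} give collapse to a single code above $a_c$ and ergodicity below it.
\textbf{Common data laws and update rules.} Section~\ref{sec:examples} shows that Gaussian mixtures are always stable and power laws always collapse, for any batch size and any learning rates bounded away from zero.
\textbf{The price of a small step.} Theorem~\ref{thm:small} shows that the stationary law concentrates on quantizers with $k$ distinct active codes, and computes the first-order excess distortion.

\paragraph{Relation to existing theory.}
Most published guarantees use decreasing steps and bounded data \citep{MacQueen1967,Pages1998,Patra2011,So2022}.
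\citet{FortEtAl2016} treat a penalized algorithm.
\citet{PagesYu2016} allow unbounded data for the batch Lloyd iteration, provided it starts below the optimal distortion with $k-1$ codes.
Their argument relies on exact descent, which a constant-step chain does not have.
The closest result is that of \citet{BoutonPages1997}, who prove uniform ergodicity under a convexity condition on the support and study the limits of the invariant laws as $a\downarrow0$.
Our minorization is a steering argument of the kind they use.
Table~\ref{tab:position} summarizes the comparison.

\begin{table}[t]
\centering\small
\caption{Long-run results for online $k$-means and related recursions.}\label{tab:position}
\begin{tabular}{p{0.24\linewidth}p{0.33\linewidth}p{0.33\linewidth}}
\toprule
Work & Steps and data & Conclusion\\
\midrule
\citet{Pages1998} & Decreasing steps; compact support & Convergence to critical points if the codes stay separated\\
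\citet{So2022} & Decreasing code-specific steps; compact support & Convergence to critical points\\
\citet{BoutonPages1997} & Constant step; compact support & Uniform ergodicity\\
\citet{LiWu2026} & Constant step; smooth dissipative drift, which excludes $k$-means & Gaussian-mixture approximation with second moments\\
This paper & Nonvanishing steps; unbounded data & Threshold between ergodicity and collapse; excess distortion\\
\bottomrule
\end{tabular}
\end{table}

Recent work attributes codebook collapse to drift of the encoder that produces the data, and appeals to decreasing-step convergence for stationary inputs \citep{Lu2026a,Lu2026b}.
Theorem~\ref{thm:collapse} shows that stationary inputs do not rule out collapse when the step is constant.
Our collapse proof uses the classical independence of record values in disjoint ranges \citep[Chapter~4]{Resnick1987}.
Series of tail ratios similar to~\eqref{eq:ac} govern the dominance of the largest term of an i.i.d.\ sum \citep{Pruitt1987}.
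Small-step Gaussian limits and saddle exclusion go back to \citet{Pflug1986} and \citet{FortPages1999}.
To pass from these limits to the expected distortion, we use the energy-matching argument of \citet{LiWu2026}.

\section{Model and assumptions}\label{sec:model}
Fix $d\ge1$, $k\ge2$ and a batch size $B\ge1$.
A codebook is a point $x=(x_1,\ldots,x_k)\in(\R^d)^k$.
The code $I(x,z)$ nearest to $z$ in the Euclidean norm $|\cdot|$ \emph{wins} $z$, with ties going to the smallest index.
The cells and the distortion are
\[
V_i(x)=\{z:I(x,z)=i\},\qquad D(x)=\E\min_i|\xi-x_i|^2 .
\]
At step $n$ we draw a batch $\xi_{n,1},\ldots,\xi_{n,B}$, with all samples i.i.d.\ from a law $\mu$ of unbounded support.
Starting from a deterministic $X_0$ and writing $I_{n,l}=I(X_{n-1},\xi_{n,l})$, we set
\begin{equation}\label{eq:general}
X_{n,i}=X_{n-1,i}+\sum_{l:\,I_{n,l}=i}h_{n,l}\,(\xi_{n,l}-X_{n-1,i}).
\end{equation}

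\begin{assumption}[Nonvanishing gains]\label{ass:gain}
Each gain $h_{n,l}$ is a measurable function of the first $n$ batches.
There are constants $0<a\le b\le1$ such that $h_{n,l}\ge a$ and $\sum_{l:\,I_{n,l}=i}h_{n,l}\le b$ for all $n,l,i$.
\end{assumption}
Recursion~\eqref{eq:basic} is the case $B=1$ and $a=b$.
The next assumption asks for a tail whose local power-law index is nondecreasing, and whose size in different directions is described by a norm.

\begin{assumption}[Regular tails]\label{ass:tail}
There are a norm $\norm\cdot$ and a nonincreasing $Q:(0,\infty)\to(0,\infty)$ with $Q(\infty)=0$ and $u\mapsto\log Q(e^u)$ concave.
For each $\tau>1$ there is $C_\tau$ such that, for all $t\ge C_\tau$,
\begin{equation}\label{eq:tail}
\mu\{\norm z>\tau t\}\le C_\tau Q(t),\qquad \mu(\mathsf H)\ge Q(\tau t)/C_\tau
\end{equation}
for every closed half-space $\mathsf H$ that meets $\{\norm z\le t\}$.
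\end{assumption}
The norm serves only to describe the data; the algorithm always uses Euclidean distances.
Section~\ref{sec:examples} gives examples.

Let $r(x)\le\rho(x)\le M(x)$ be the smallest, second smallest and largest of $|x_1|,\ldots,|x_k|$.
We write $r_n,\rho_n,M_n$ for their values at $X_n$.
Positive constants $c,C$ may change from line to line.

\section{Collapse and stability}\label{sec:main}
Divergence of $\rho_n$ means that only one code remains near the data.
We begin with the conditions that force it.

\begin{theorem}[Collapse to one code]\label{thm:collapse}
Let Assumption~\ref{ass:gain} hold, and suppose that either
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:tail} holds and $a>a_c$, or
\item[(ii)] $\Fb$ is regularly varying with index $-\alpha$ for some $\alpha>0$.
\end{enumerate}
Then, from every initial codebook, $(r_n)$ is tight and $\rho_n\to\infty$ in probability.

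In case (ii) there is $\gamma>0$ with $\Pp(\rho_n\le n^\gamma)\le n^{-\gamma}$ for all large $n$.
Moreover, if $n\Fb(c_n)\to1$, then
\begin{equation}\label{eq:scale}
\lim_{R\to\infty}\liminf_{n\to\infty}\Pp\bigl(c_n/R\le\rho_n\le M_n\le Rc_n\bigr)=1 .
\end{equation}
\end{theorem}
Case (ii) places no condition on the directions of the data.
When $\Fb(t)\sim Ct^{-\alpha}$, the $k-1$ lost codes all lie at distance of order $n^{1/\alpha}$, the size of the largest observation so far.

\paragraph{From one lost code to all but one.}
Suppose an observation exceeds all later ones by a factor larger than $2/a$.
The code it ejects is then out of reach of all later observations, provided another code stays near the origin.
Distinct outliers of this kind strand distinct codes, since a stranded code never wins again.
Divergence of the integral in~\eqref{eq:ac} supplies arbitrarily many such outliers.
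Appendices~\ref{app:eject}--\ref{app:collapse} give the proof.

On the other side of the threshold, the whole codebook survives.

\begin{theorem}[Stability and ergodicity]\label{thm:stable}
Let Assumption~\ref{ass:gain} hold.
Suppose that either Assumption~\ref{ass:tail} holds and $b<a_c$, or $\mu$ has a positive log-concave density on $\R^d$.
Then
\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\sum_{s<n}\Pp(M_s>R)=0 .
\end{equation}
If in addition $\mu$ has a positive continuous density, the following hold.
\begin{enumerate}
\item[(a)] Every code $i$ stays in use: $\liminf_n n^{-1}\sum_{s\le n}\Pp(\text{code $i$ wins at step $s$})>0$.
\item[(b)] Recursion~\eqref{eq:basic}, viewed on unlabeled codebooks, has a unique invariant law $\pi_a$.
The law of $X_n$ converges to $\pi_a$ in total variation from every start, and the codes are $\pi_a$-almost surely distinct.
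\end{enumerate}
\end{theorem}

For a constant step, the two theorems meet.

\begin{corollary}[Critical step]\label{cor:threshold}
Let $\mu$ have a positive continuous density and satisfy Assumption~\ref{ass:tail}.
For every $k\ge2$, recursion~\eqref{eq:basic} is ergodic on unlabeled codebooks if $a<a_c$.
If $a>a_c$, it has no invariant probability and $\rho_n\to\infty$ in probability.
\end{corollary}

\section{Distortion and small-step fluctuations}\label{sec:distortion}
We now describe the quality of the quantizer in each regime.
After collapse, the additional codes bring no benefit.

\begin{corollary}[Usage and distortion after collapse]\label{cor:usage}
Under the conditions of Theorem~\ref{thm:collapse}, $\max_i\mu(V_i(X_n))\to1$ in probability.
If $\sigma^2=\E|\xi-\E\xi|^2$ is finite, then $\Pp(D(X_n)\ge\sigma^2-\eta)\to1$ for every $\eta>0$.
\end{corollary}

In the stable regime, let $\Mcal$ be the set of codebooks whose codes are distinct and equal to the means of their cells.
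For $m\in\Mcal$, let $\Gamma_m$ be the block-diagonal matrix with blocks $\int_{V_i(m)}(z-m_i)(z-m_i)^T\mu(\mathrm dz)$.
Thus $\tr\Gamma_m=D(m)$.
Let $X$ have law $\pi_a$, with its codes labeled uniformly at random.

\begin{theorem}[Small steps]\label{thm:small}
Let $\mu$ have a positive continuous density that is log-concave or satisfies Assumption~\ref{ass:tail} with $a_c>0$.
Then $\Mcal$ is compact, and $\Pp(X\notin N)=O(a)$ as $a\downarrow0$ for every neighborhood $N$ of $\Mcal$.

Suppose also that $D$ is $C^2$ near $\Mcal$ and that $A_m=\frac12\nabla^2D(m)$ is invertible for every $m\in\Mcal$.
Then $\Mcal$ is finite.
Let $m(X)$ be its point nearest to $X$, and put $w_{a,m}=\Pp(m(X)=m)$.
\begin{enumerate}
\item[(a)] If $m$ is not a local minimizer of $D$, then $w_{a,m}\to0$.
\item[(b)] Along any sequence on which $w_{a,m}$ is bounded away from zero, the law of $(X-m)/\sqrt a$ given $m(X)=m$ converges to $\mathsf N(0,S_m)$, where $A_mS_m+S_mA_m=\Gamma_m$.
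\item[(c)] The expected distortion satisfies
\begin{equation}\label{eq:excess}
\E D(X)=\Bigl(1+\frac a2\Bigr)\sum_{m\in\Mcal}w_{a,m}D(m)+o(a).
\end{equation}
\end{enumerate}
\end{theorem}
The first assertion excludes both lost and merged codes without any nondegeneracy assumption.
The factor in~\eqref{eq:excess} does not depend on $d$, $k$ or $\mu$.
A lost code changes the distortion by a constant, so~\eqref{eq:excess} requires the stationary probability of a lost code to be $o(a)$.
Appendix~\ref{app:small} proves this bound.

\section{Data tails and update rules}\label{sec:examples}
Call $\mu$ elliptical with profile $Q$ if $\xi=RA\Theta$, where $A$ is invertible, $\Theta$ is uniform on the unit sphere, and $R\ge0$ is independent of $\Theta$ with $\Pp(R>t)\asymp Q(t)$ for large $t$.
Every law in Table~\ref{tab:examples} satisfies Assumption~\ref{ass:tail} (Appendix~\ref{app:examples}).

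\begin{table}[h]
\centering\small
\caption{Critical steps. The parameters $\kappa,\nu>0$ are arbitrary.}\label{tab:examples}
\begin{tabular}{lll}
\toprule
Data law & $a_c$ & Behavior of~\eqref{eq:general}\\
\midrule
Finite mixture of nondegenerate Gaussians & $2$ & Always stable\\
Elliptical, $Q(t)=e^{-t^\kappa}$ or $e^{-\kappa\log^2t}$ & $2$ & Always stable\\
Elliptical, $Q(t)=t^{-\kappa\log\log t}$ & $2e^{-1/\kappa}$ & Stable if $b<a_c$; collapse if $a>a_c$\\
Elliptical, $Q(t)=t^{-\sqrt{\log\log t}}$ & $0$ & Always collapses\\
Multivariate Student $t_\nu$, $Q(t)=t^{-\nu}$ & $0$ & Always collapses\\
\bottomrule
\end{tabular}
\end{table}

The third row realizes every threshold in $(0,2)$.
The fourth shows that collapse at every step size is possible with all moments finite.
By Theorem~\ref{thm:collapse}(ii), an arbitrarily small Student contamination of a Gaussian mixture also causes collapse.

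\paragraph{Minibatch and moving-average updates.}
Minibatch gradient descent on $D/2$ with rate $\eta\le1$ has $h_{n,l}=\eta/B$, so $a=\eta/B$ and $b=\eta$.
The moving-average rule of \citet{Oord2017}, with decay $\omega\in(0,1)$, uses the codes $S_i/N_i$, where
\[
N_i\leftarrow\omega N_i+(1-\omega)\#\{l:I_{n,l}=i\},\qquad
S_i\leftarrow\omega S_i+(1-\omega)\sum_{l:\,I_{n,l}=i}\xi_{n,l}.
\]
This is~\eqref{eq:general} with gain $(1-\omega)/N_i$, evaluated after $N_i$ is updated.
Counts that start in $(0,B]$ remain there, so Assumption~\ref{ass:gain} holds with $a=(1-\omega)/B$ and $b=1$.

\section{Discussion}\label{sec:discussion}
Whether constant-step online $k$-means keeps its codebook depends on how often codes are ejected and how long they then wait.
For regular tails, the integral in~\eqref{eq:ac} decides the outcome at every step other than $a=a_c$, which we do not treat.

The collapse is a statement in probability, and it allows occasional returns of the full codebook.
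It can also be slow: the exponent $\gamma$ that our proof gives is very small when $a$ is small or $B$ is large.
We therefore do not claim that this mechanism accounts for collapse over practical training horizons.
The sharp collapse time remains to be found, as does the effect of clipping and code restarts, which fall outside Assumption~\ref{ass:gain}.

\appendix
\section*{Guide to the appendices}
The collapse and stability proofs share only the tail estimates at the start of Appendix~\ref{app:collapse}.
The small-step analysis builds on the stability proof.
\begin{center}\small
\begin{tabular}{ll}
\toprule
Topic & Location\\
\midrule
Stranding of codes by isolated outliers & Appendix~\ref{app:eject}\\
Tail estimates and proof of collapse & Appendix~\ref{app:collapse}\\
Convex energies, code usage and ergodicity & Appendix~\ref{app:stable}\\
Concentration and excess distortion & Appendix~\ref{app:small}\\
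Verification of the examples & Appendix~\ref{app:examples}\\
\bottomrule
\end{tabular}
\end{center}

\section{Outliers and stranded codes}\label{app:eject}
Assumption~\ref{ass:gain} is in force throughout.
Write $Y_s=\max_l|\xi_{s,l}|$.

\begin{lemma}[The innermost code]\label{lem:inner}
A code that wins at step $s$ has norm at most $r_{s-1}+2Y_s$ before the update, and
\begin{equation}\label{eq:inner}
r_s\le(1-a)r_{s-1}+2Y_s .
\end{equation}
If $\E|\xi|^{\gamma_0}<\infty$ for some $\gamma_0\in(0,1]$, then $\sup_s\E r_s^{\gamma_0}<\infty$.
\end{lemma}
\begin{proof}
If a code at $y$ wins $z$, comparison with the innermost code gives $|y-z|\le r_{s-1}+|z|$.
This proves the first claim.
If the total gain of this code is $h\in[a,1]$, its new norm is at most $(1-h)(r_{s-1}+2Y_s)+hY_s$, which gives~\eqref{eq:inner}.
Finally, iterate~\eqref{eq:inner} and use subadditivity of $t\mapsto t^{\gamma_0}$.
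\end{proof}

Fix $\theta\in(0,a/2)$ and $K>1$.
Choose $\eps\in(0,\theta]$ small and an integer $L\ge2$ large so that, with $\beta=a-4\eps$,
\begin{equation}\label{eq:constants}
2\theta+4\eps/a+(1-a)^L(1+2K+1/a)<\beta,\qquad 4\eps<a^2\beta .
\end{equation}

\begin{lemma}[Stranding]\label{lem:strand}
Let $t>0$ and $1\le s_0<n$, and call a sample \emph{large} if its norm exceeds $\eps t$. Suppose that
\begin{enumerate}
\item[(i)] $r_{s_0-1}\le\eps t$;
\item[(ii)] batch $s_0$ contains a sample $z$ with $t<|z|\le Kt$, and $Y_s\le\theta t$ for $s_0<s\le n$;
\item[(iii)] any two large samples from batches $s_0,\ldots,n$ lie in batches more than $L$ steps apart;
\item[(iv)] a single code wins all of batch $s_0+1$.
\end{enumerate}
Then either $\rho_n\ge2\theta t$, or the code that wins $z$ has norm at least $2\theta t$ after step $s_0$ and wins nothing in steps $s_0+1,\ldots,n$.
\end{lemma}
\begin{proof}
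Let $i_*$ be the code in (iv).
We claim that any code $i\ne i_*$ with $v:=|X_{s_0,i}|\ge\beta t$ wins nothing in steps $s_0+1,\ldots,n$.
Step $s_0+1$ is covered by (iv).
By Lemma~\ref{lem:inner} and induction, it suffices to show that $r_{s-1}+2Y_s<v$ for $s_0+2\le s\le n$.
Iterating~\eqref{eq:inner} gives
\[
r_{s-1}+2Y_s\le(1-a)^{s-1-s_0}r_{s_0}+2\sum_{s_0<s'<s}(1-a)^{s-1-s'}Y_{s'}+2Y_s .
\]
Batches without a large sample contribute at most $2\eps t(1+1/a)\le4\eps t/a$ in total.

If $s\le s_0+L$, then (iii) shows that all the batches in the display are of this kind.
Since $r_{s_0}\le v$, the right side is at most $(1-a)v+4\eps t/a$, which is less than $v$ by~\eqref{eq:constants}.

If $s>s_0+L$, use $r_{s_0}\le(1+2K)t$, which follows from~\eqref{eq:inner}.
At most one of the batches $s-L,\ldots,s$ contains a large sample, and it contributes at most $2\theta t$.
Earlier batches contribute at most $2\theta t(1-a)^L/a$.
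By~\eqref{eq:constants} the total is less than $\beta t\le v$.
This proves the claim.

Let code $i_0$, located at $y$, win $z$, and put $e=z/|z|$.
From $|z|-y\cdot e\le|z-y|\le|z|+\eps t$ we get $y\cdot e\ge-\eps t$.
The other samples of batch $s_0$ are not large, so $X_{s_0,i_0}\cdot e\ge(a-2\eps)t$.
If $i_0\ne i_*$, the claim applies to $i_0$.
If $i_0=i_*$, this code wins a sample of norm at most $\eps t$ at step $s_0+1$.
Lemma~\ref{lem:inner} then gives $r_{s_0}\ge(a-4\eps)t=\beta t$.
The claim now applies to all of the other $k-1$ codes, so $\rho_n\ge\beta t>2\theta t$.
\end{proof}

\begin{proposition}[A finite-time bound]\label{prop:finite}
Let $0<t_1<\cdots<t_J$ satisfy $\theta t_{j+1}\ge Kt_j$, and put
\[
q(t)=\frac{\Fb(t)-\Fb(Kt)}{\Fb(\theta t)},\qquad \Lambda=\sum_{j=1}^Jq(t_j),\qquad p=k^{1-B}.
\]
Then, with $C$ depending only on $L$ and $B$,
\begin{equation}\label{eq:finite}
\begin{aligned}
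\Pp(\rho_n<2\theta t_1)\le{}&2^ke^{-p\Lambda/2}+\frac1{n\Fb(\theta t_J)}\\
&+C\Lambda\Bigl\{\Fb(\eps t_1)+\max_j\frac{\Fb(\eps t_j)^2}{\Fb(\theta t_j)}+\sup_s\Pp(r_s>\eps t_1)\Bigr\}.
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
List the samples of batches $n,n-1,\ldots,1$ as $\zeta_1,\ldots,\zeta_{nB}$, and continue the list with independent copies.
Define
\[
\sigma_j=\min\{i:|\zeta_i|>\theta t_j\},\qquad \mathcal A_j=\{t_j<|\zeta_{\sigma_j}|\le Kt_j\}.
\]
Let $\mathcal H_j$ be generated by $\sigma_j$ and all samples other than $\zeta_{\sigma_j}$.
The sample $\zeta_{\sigma_j}$ is independent of $\mathcal H_j$ and has the law of $\xi$ given $|\xi|>\theta t_j$.
Hence $\Pp(\mathcal A_j\mid\mathcal H_j)=q(t_j)$.
For $j'<j$, the event $\mathcal A_{j'}$ forces $\sigma_{j'}<\sigma_j$, because $Kt_{j'}\le\theta t_j$.
It therefore belongs to $\mathcal H_j$, and the events $\mathcal A_1,\ldots,\mathcal A_J$ are independent.

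\emph{Exceptional events.}
Put $u=\eps t_1$ and $\ell=(L+1)B$.
Let $\mathcal E_j$ be the union of the following two events.
\begin{enumerate}
\item[(E1)] There are $i\le\sigma_j$ and $i<i'<i+\ell$ with $|\zeta_i|>\eps t_j$ and $|\zeta_{i'}|>\eps t_j$.
\item[(E2)] Either $\sigma_j\le2B$, or one of $\zeta_{\sigma_j-2B},\ldots,\zeta_{\sigma_j-1}$ has norm greater than $u$.
\end{enumerate}
Since $|\zeta_{\sigma_j}|>\eps t_j$ always holds, $\mathcal E_j\in\mathcal H_j$.
The event $\{\sigma_j\ge i\}$ depends only on $\zeta_1,\ldots,\zeta_{i-1}$, and $\E\sigma_j=1/\Fb(\theta t_j)$.
So (E1) has probability at most $\ell\Fb(\eps t_j)^2/\Fb(\theta t_j)$.
Given $\sigma_j$, the samples listed before it have the law of $\xi$ given $|\xi|\le\theta t_j$.
So (E2) has probability at most $4B\Fb(u)$.
Also $\Pp(\mathcal A_j\cap\mathcal E_j)=q(t_j)\Pp(\mathcal E_j)$, and $\Pp(\sigma_J>nB)\le1/(n\Fb(\theta t_J))$.

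When $\sigma_j\le nB$, let $s_j$ be the batch containing $\zeta_{\sigma_j}$.
The event $\mathcal A_j\cap\{s_j=s\}$ depends only on batches $s,\ldots,n$, so it is independent of $X_{s-1}$. Thus
\[
\Pp(\mathcal A_j,\ \sigma_j\le nB,\ r_{s_j-1}>u)\le q(t_j)\sup_s\Pp(r_s>u).
\]
Summing over $j$, these exceptional events account for the last two terms of~\eqref{eq:finite}.
Outside them, every $j$ for which $\mathcal A_j$ occurs satisfies conditions (i)--(iii) of Lemma~\ref{lem:strand} with $t=t_j$ and $s_0=s_j<n$.

\emph{Condition (iv).}
Let $\mathcal G$ be generated by the variables $\max(|\zeta_i|,u)$.
The indices $\sigma_j$, the events $\mathcal A_j$ and the event
$G=\{\sigma_J\le nB\}\setminus\bigcup_j(\mathcal A_j\cap\mathcal E_j)$ are $\mathcal G$-measurable.
On $G$, the times $s_j$ of the occurring $\mathcal A_j$ are distinct, since two such outliers in one batch would trigger (E1) at the smaller scale.

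Given $\mathcal G$, the samples remain independent.
On $G\cap\mathcal A_j$, those of batch $s_j+1$ have the common law of $\xi$ given $|\xi|\le u$.
Given also the batches up to $s_j$, they fall in one cell with probability $\sum_i\tilde p_i^B\ge p$, where $\tilde p_i$ are the cell probabilities under that law.
Let $N$ count the occurring $\mathcal A_j$, and let $N'$ count those that also satisfy (iv).
Conditioning in increasing order of time gives
\[
\E[2^{-N'}\one_G]\le\E(1-p/2)^N=\prod_j\bigl(1-pq(t_j)/2\bigr)\le e^{-p\Lambda/2}.
\]
Hence $\Pp(G,\ N'<k-1)\le2^ke^{-p\Lambda/2}$.

On the remaining event, Lemma~\ref{lem:strand} applies at $k-1$ distinct times.
Either one application gives $\rho_n\ge2\theta t_1$, or each gives a code of norm at least $2\theta t_1$ whose last win occurs at that time.
Codes with different last winning times are distinct, so $\rho_n\ge2\theta t_1$ in this case too.
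\end{proof}

\section{Tail estimates and collapse}\label{app:collapse}
We first record the consequences of Assumption~\ref{ass:tail}.
Rescale the norm, and $Q$ with it, so that $\max_{\norm z\le1}|z|=1$.
Then $|z|\le\norm z$, and there is a vector $e$ with $|e|=\norm e=1$.
Applying~\eqref{eq:tail} to half-spaces with normal $e$ gives, for each $\tau>1$ and large $t$,
\begin{equation}\label{eq:sandwich}
c\,Q(\tau t)\le\Fb(t)\le C\,Q(t/\tau).
\end{equation}
For $0<\theta<1$, put $v_\theta(t)=Q(t)/Q(\theta t)$.
Concavity makes $v_\theta$ nonincreasing.
Since $\tau$ in~\eqref{eq:sandwich} is arbitrary, the integral $\int_1^\infty v_\theta(t)\dd t/t$ is finite for $\theta<a_c/2$ and infinite for $\theta>a_c/2$.
By monotonicity, every increasing geometric sequence $(t_j)$ satisfies
\begin{equation}\label{eq:series}
\sum_jv_\theta(t_j)<\infty\quad(\theta<a_c/2),\qquad \sum_jv_\theta(t_j)=\infty\quad(\theta>a_c/2).
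\end{equation}
The local index $\alpha_Q(t)=-\mathrm d\log Q(t)/\mathrm d\log t$, taken as a right derivative, is nondecreasing and eventually positive.
Thus $Q$ decays at least polynomially and $\xi$ has a finite moment of some positive order.
By~\eqref{eq:sandwich}, there is also $K>1$ with $\Fb(Kt)\le\Fb(t)/2$ for large $t$.
If $\alpha_Q$ is bounded, each $v_\theta$ is bounded below and $a_c=0$. Hence
\begin{equation}\label{eq:rapid}
a_c>0\quad\Longrightarrow\quad\alpha_Q(t)\to\infty\ \text{ and }\ Q(\tau t)/Q(t)\to0\ \text{ for every }\tau>1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
In both cases $\xi$ has a finite moment of some order $\gamma_0\in(0,1]$.
Lemma~\ref{lem:inner} gives $\sup_s\Pp(r_s>t)\le Ct^{-\gamma_0}$, so $(r_n)$ is tight.

\emph{Case (i).}
Choose $a_c/2<\theta_0<\theta<a/2$, put $\tau=\sqrt{\theta/\theta_0}$, and take $K$ as above.
For large $t$, \eqref{eq:sandwich} gives
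\[
q(t)\ge\frac{\Fb(t)}{2\Fb(\theta t)}\ge c\,\frac{Q(\tau t)}{Q(\theta t/\tau)}=c\,v_{\theta_0}(\tau t).
\]
Start from the scales $t_j=(K/\theta)^j$ and discard those with $v_{\theta_0}(\tau t_j)<j^{-2}$.
By~\eqref{eq:series}, the sum of $q(t_j)$ over the retained scales still diverges.
Choose an integer $N_0$ with $\theta_0^{N_0}\le\eps/\tau^2$.
At a retained scale, monotonicity of $v_{\theta_0}$ gives $Q(\eps t_j/\tau)\le j^{2N_0}Q(\tau t_j)$. Therefore
\[
\frac{\Fb(\eps t_j)^2}{\Fb(\theta t_j)}\le C\,\frac{Q(\eps t_j/\tau)^2}{Q(\tau t_j)}\le Cj^{4N_0}Q(\tau t_j)\longrightarrow0,
\]
because $Q(\tau t_j)$ decays at least geometrically in $j$.

Fix $\Lambda_0$.
Apply Proposition~\ref{prop:finite} to a block of retained scales with $\Lambda\in[\Lambda_0,\Lambda_0+1]$.
Let $n\to\infty$, and then move the block to infinity.
This gives $\limsup_n\Pp(\rho_n\le R)\le2^ke^{-p\Lambda_0/2}$ for every $R$.
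Now let $\Lambda_0\to\infty$.

\emph{Case (ii).}
Take $\theta=a/4$, $K=2$ and scales with $t_{j+1}=(K/\theta)t_j$.
Regular variation gives $q(t)\to\theta^\alpha(1-2^{-\alpha})>0$ and $\Fb(\eps t)^2/\Fb(\theta t)=O(\Fb(t))=O(t^{-\alpha/2})$.
Use the scales from $n^{1/(4\alpha)}$ up to $n^{1/(2\alpha)}$.
Then $\Lambda\asymp\log n$, and every term of~\eqref{eq:finite} is at most a negative power of $n$.
This gives the exponent $\gamma$.

Next fix $J$ and $\eta>0$, and take $t_J=\eta c_n$.
As $n\to\infty$, the right side of~\eqref{eq:finite} tends to $2^ke^{-cJ}+(\theta\eta)^\alpha$, while $t_1$ is a fixed multiple of $c_n$.
Taking $J$ large and $\eta$ small proves the lower bound in~\eqref{eq:scale}.
Each code is a convex combination of its initial position and the samples.
For large $n$ this gives $\Pp(M_n>Rc_n)\le nB\Fb(Rc_n)\to BR^{-\alpha}$, which proves the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:usage}]
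The innermost code wins every $z$ with $|z|<(\rho_n-r_n)/2$.
This radius tends to infinity in probability, which proves the first claim.
A single code has distortion at least $\sigma^2$, so
\[
D(X_n)\ge\sigma^2-\int_{|z|\ge(\rho_n-r_n)/2}(|z|+r_n)^2\,\mu(\mathrm dz).
\]
Tightness of $(r_n)$ makes the integral tend to zero in probability.
\end{proof}

\section{Convex energies and ergodicity}\label{app:stable}
For a function $\psi$ on $\R^d$, write $\psi_h(y,z)=\psi(y+h(z-y))-\psi(y)$ and
\[
E_R(y)=\{z:\ |z-y|<|z|-R,\ \ \psi(z)\le\psi(y)/2\}.
\]
Points of $E_R(y)$ are closer to $y$ than to any code of norm at most $R$.

\begin{lemma}[A convex energy]\label{lem:energy}
Let $b\in(0,1]$.
Suppose that Assumption~\ref{ass:tail} holds with $b<a_c$, or that $\mu$ has a positive log-concave density.
For each compact $\mathcal K\subset\R^d$ there is a convex $\psi:\R^d\to(0,\infty)$, tending to infinity at infinity, such that
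\begin{align}
&\sup_y\E\,\psi_b(y,\xi)_+<\infty,\label{eq:up}\\
&\psi(y)\,\mu(E_R(y))\to\infty\quad\text{as }|y|\to\infty,\text{ for every }R,\label{eq:down}\\
&\sup_{y\in\mathcal K}\E\,\psi_h(y,\xi)_+=O(h^3)\quad\text{as }h\downarrow0.\label{eq:flat}
\end{align}
\end{lemma}
\begin{proof}
\emph{Regular tails.}
Choose $\frac12<\lambda_1<\lambda<1$, $\kappa\in(0,1)$, $\theta<a_c/2$ and $\tau>1$ with
\[
\tau^2\lambda(b+\kappa)\le\theta,\qquad \tau^2\lambda\le1,\qquad \tau^2\lambda_1<\lambda .
\]
This is possible because $b/2<a_c/2$.
By~\eqref{eq:rapid}, there is $T$ with $\alpha_Q(\lambda T)\ge3$ and $\mathcal K\subset\{\norm y\le T/2\}$.
Put
\[
\phi(t)=1/Q(\lambda\max(t,T)),\qquad \psi(y)=\phi(\norm y).
\]
On $[T,\infty)$ the right derivative of $\phi$ is $\alpha_Q(\lambda t)\phi(t)/t$, which is nondecreasing.
So $\phi$ is convex and nondecreasing, and $\psi$ is convex.

Split the range of $\norm\xi$ into the intervals $(\tau^j,\tau^{j+1}]$.
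By~\eqref{eq:tail} and~\eqref{eq:series},
\begin{equation}\label{eq:moment}
\E\,\phi((b+\kappa)\norm\xi)\le C+C\sum_{j\ge1}\frac{Q(\tau^{j-1})}{Q(\lambda(b+\kappa)\tau^{j+1})}\le C+C\sum_{j\ge0}v_\theta(\tau^j)<\infty .
\end{equation}
Let $t=\norm y$.
If $\norm\xi\le t$, then $\psi_b(y,\xi)\le0$.
If $\norm\xi\ge t/\kappa$, then $\psi_b(y,\xi)\le\phi((b+\kappa)\norm\xi)$, and~\eqref{eq:moment} applies.
In the remaining range, $\psi_b(y,\xi)\le\phi(\norm\xi)$.
That range meets a bounded number of the intervals, and each contributes at most $\mu\{\norm z>\tau^j\}\phi(\tau^{j+1})$.
This quantity is bounded over $j\in\mathbb Z$, because for large $j$ it is at most $CQ(\tau^{j-1})/Q(\lambda\tau^{j+1})\le C$.
This proves~\eqref{eq:up}.

The half-space $\mathsf H=\{z:z\cdot y\ge\lambda_1|y|^2\}$ contains $\lambda_1y$.
For $z\in\mathsf H$ with $\norm z\le\lambda t$,
\[
|z|-|z-y|\ge\frac{(2\lambda_1-1)|y|^2}{2|z|+|y|}\ge ct .
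\]
By~\eqref{eq:rapid}, also $\psi(z)\le\phi(\lambda t)\le\phi(t)/2$ for large $t$.
Such $z$ therefore belong to $E_R(y)$ once $t$ is large.
Using~\eqref{eq:tail} and~\eqref{eq:rapid},
\[
\mu(E_R(y))\ge cQ(\tau\lambda_1t)-CQ(\lambda t/\tau)\ge\tfrac c2Q(\tau\lambda_1t)
\]
for large $t$.
Multiplying by $\psi(y)=1/Q(\lambda t)$ and using~\eqref{eq:rapid} again proves~\eqref{eq:down}.

For $y\in\mathcal K$, the increment $\psi_h(y,\xi)$ can be positive only if $2h\norm\xi>T$, and it is then at most $\phi(2h\norm\xi)$.
The index of $\phi$ is at least $3$ on $[T,\infty)$, so this is at most $(2h/b)^3\phi(b\norm\xi)$ for $2h\le b$.
Now~\eqref{eq:moment} gives~\eqref{eq:flat}.

\emph{Log-concave densities.}
Write the density as $e^{-U}$, where $U$ is finite and convex.
Integrability gives $U(z)\ge c|z|-C$.
Put $\psi=\exp(\frac45\max(U,T))$, with $T$ larger than $U$ on the unit neighborhood of $\mathcal K$.
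Convexity gives $\psi_h(y,z)\le\psi(z)$, and $\E\psi(\xi)\le e^{4T/5}+\int e^{-U/5}<\infty$.
This proves~\eqref{eq:up}.
For $y\in\mathcal K$, a positive increment requires $|\xi-y|>1/h$.
The expectation of $\psi(\xi)$ on that event is exponentially small in $1/h$, which proves~\eqref{eq:flat}.

Finally, the points $z=\frac35y+\frac25v$ with $|v|\le1$ satisfy $U(z)\le\frac35U(y)+C$ and $|z|-|z-y|\ge(|y|-4)/5$.
For large $|y|$ they belong to $E_R(y)$, so $\psi(y)\mu(E_R(y))\ge ce^{U(y)/5}$.
This proves~\eqref{eq:down}.
\end{proof}

The next lemma passes from one code to competing codes.
Let $\delta(x,z)=\psi_b(x_{I(x,z)},z)$.

\begin{lemma}[Drift despite screening]\label{lem:screen}
We have $\sup_x\E\,\delta(x,\xi)_+<\infty$, and $\E\,\delta(x,\xi)_-\to\infty$ as $M(x)\to\infty$.
\end{lemma}
\begin{proof}
The first claim follows by summing~\eqref{eq:up} over the codes.
For the second, fix $A>0$ and define levels $u_0<\cdots<u_k$, starting from $u_0=\min\psi$.
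Given $u_l$, let $R_l=\max\{|y|:\psi(y)\le u_l\}$.
By~\eqref{eq:down}, choose $u_{l+1}>u_l$ so that $\psi(y)>u_{l+1}$ implies $\psi(y)\mu(E_{R_l}(y))\ge A$.

If $M(x)$ is large enough, some code has energy above $u_k$.
Only $k-1$ other codes remain, so one of the $k$ intervals $(u_l,u_{l+1}]$ contains the energy of no code.
Let $y$ be a code of least energy among those above $u_{l+1}$.
A point $z\in E_{R_l}(y)$ is closer to $y$ than to any code of energy at most $u_l$.
Its winner $x_i$ therefore satisfies $\psi(x_i)\ge\psi(y)\ge2\psi(z)$.
Convexity gives $\delta(x,z)\le b\{\psi(z)-\psi(x_i)\}\le-b\psi(y)/2$.
Hence $\E\,\delta(x,\xi)_-\ge bA/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $W(x)=\sum_i\psi(x_i)$.
By Assumption~\ref{ass:gain}, a code at $y$ moves to a convex combination of $y$ and the points $y+b(\xi_{n,l}-y)$ for the samples it wins, the latter with weights $h_{n,l}/b$. Thus
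\begin{equation}\label{eq:increment}
W(X_n)-W(X_{n-1})\le\sum_{l=1}^B\frac{h_{n,l}}b\,\delta(X_{n-1},\xi_{n,l})
\le\sum_{l=1}^B\delta(X_{n-1},\xi_{n,l})_+-\frac ab\,\delta(X_{n-1},\xi_{n,1})_- .
\end{equation}
By Lemma~\ref{lem:screen}, there is $C_1$ such that for every $A$ some $R$ satisfies
\begin{equation}\label{eq:drift}
\E[W(X_n)-W(X_{n-1})\mid\text{batches }1,\ldots,n-1]\le C_1-A\one\{M_{n-1}>R\}.
\end{equation}
Summing and using $W\ge0$ gives $\limsup_nn^{-1}\sum_{s<n}\Pp(M_s>R)\le C_1/A$.
This proves~\eqref{eq:tight}.

\emph{Use of every code.}
Start from a codebook with $M\le R$, where $R\ge1$.
Put $S=(R+2)/a$, $\ell_j=(20/a)^{k+1-j}S$ and $y_j=\ell_je_1$ for $1\le j\le k$, with $e_1$ the first coordinate vector.
In phase $j$, suppose that a whole batch falls within distance $1$ of $y_j$.
A code moved for the first time in this phase ends with first coordinate at least $a\ell_j-2S$.
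For any point within distance $S$ of $y_j$,
\begin{itemize}
\item a code not yet moved is at distance between $\ell_j-2S$ and $\ell_j+2S$;
\item a code moved in an earlier phase is at distance at least $19\ell_j-3S>\ell_j+2S$.
\end{itemize}
So, while unmoved codes remain, only they win.
Every code therefore wins within $k$ steps.
The density is positive, so this sequence of batches has positive probability, uniformly over the starting codebook.
Together with~\eqref{eq:tight}, this proves (a).

\emph{Minorization.}
For recursion~\eqref{eq:basic}, use two samples in each phase.
The first, within distance $1$ of $y_j$, brings an unmoved code to a point $y'$ within distance $R+1$ of $ay_j$.
A second sample $z$ within distance $S$ of $y_j$ is at distance at most $(1-a)\ell_j+2S<\ell_j-2S$ from $y'$, so the same code wins it.
As $z$ ranges over this ball, $(1-a)y'+az$ covers the unit ball $\mathcal B_j$ centered at $(2a-a^2)y_j$.
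Points of $\mathcal B_j$ have first coordinate at least $a\ell_j-2S$, so the distance comparisons above remain valid in later phases.

The density is bounded below on compact sets.
Hence the law of the unlabeled codebook after $2k$ steps dominates a fixed positive multiple of the law of $k$ independent uniform points of $\mathcal B_1,\ldots,\mathcal B_k$.
An extra initial sample in the unit ball preserves $\{M\le R\}$, so the same holds after $2k+1$ steps.

We now use the following criterion \citep[Theorems~11.3.4 and~13.3.3]{MeynTweedie2009}.
Suppose that a finite function $W\ge0$ is bounded on a set $\mathcal C$ and has drift at most $-1+C\one_{\mathcal C}$.
Suppose also that $\mathcal C$ is small, with the same minorizing measure at two consecutive times.
Then the chain has a unique invariant probability and converges to it in total variation from every state.
Here~\eqref{eq:drift} with $A=C_1+1$ gives the drift condition for $\mathcal C=\{M\le R\}$.

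An update creates a new coincidence of codes with probability zero.
The set of codebooks with distinct codes is therefore absorbing, and the minorization gives it positive mass under $\pi_a$.
By uniqueness it has full mass.
This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Only the absence of an invariant probability for $a>a_c$ remains.
If $\pi$ were invariant, Theorem~\ref{thm:collapse} and bounded convergence would give $\pi\{\rho\le R\}=\int\Pp_x(\rho_n\le R)\,\pi(\mathrm dx)\to0$ for every $R$, which is impossible.
\end{proof}

\section{Concentration and excess distortion}\label{app:small}
We prove Theorem~\ref{thm:small}.
Fix $b$ for which Lemma~\ref{lem:energy} applies, and let $a\le b/2$.
All moments of $\xi$ are finite, by log-concavity or by~\eqref{eq:rapid}.
Ties have probability zero under $\pi_a$, so the randomly labeled $X$ is stationary.
Let $\Delta$ be its one-step increment, and put
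\[
\Phi=D/2,\qquad g_i(x)=\int_{V_i(x)}(x_i-z)\,\mu(\mathrm dz).
\]
Then $\E[\Delta\mid X]=-ag(X)$, $\E[|\Delta|^2\mid X]=a^2D(X)$ and $|g|^2\le D$.
On codebooks with distinct codes, $g$ is continuous and vanishes exactly on $\Mcal$.
Keeping the cells of $x$ fixed while moving the codes gives
\begin{equation}\label{eq:upper}
\Phi(x+v)\le\Phi(x)+g(x)\cdot v+|v|^2/2 .
\end{equation}
In particular, $g=\nabla\Phi$ wherever $\Phi$ is differentiable.

\paragraph{The gradient is small.}
Some cell has probability at least $1/k$, so $|g(x)|\ge r(x)/k-\E|\xi|$.
Since $D\le2\E|\xi|^2+2r^2$, we obtain
\begin{equation}\label{eq:growth}
D\le C(1+|g|^2).
\end{equation}
By~\eqref{eq:inner}, $r_n$ is bounded in $L^2$ for fixed $a$.
Convergence in law then gives $\E D(X)<\infty$.
Stationarity and~\eqref{eq:upper} yield $\E|g(X)|^2\le\frac a2\E D(X)$.
With~\eqref{eq:growth}, this gives, for small $a$,
\begin{equation}\label{eq:gradient}
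\E|g(X)|^2\le Ca .
\end{equation}

\paragraph{Codes do not merge.}
Let codebooks $x^n$ with distinct codes converge to $x$, with $g(x^n)\to0$.
We claim that $x\in\Mcal$.
By continuity of $g$, it suffices to show that the codes of $x$ are distinct.

Suppose instead that at least two codes converge to the same point.
For large $n$, the cells of all codes with that limit cover a fixed ball around it.
Along a subsequence, one of these cells, say cell $j$, has probability at least $c>0$.
Let $j'$ be another code with the same limit.
Put $\eta_n=|x^n_j-x^n_{j'}|$ and $e_n=(x^n_j-x^n_{j'})/\eta_n$.
On $V_j(x^n)$ we have $(z-x^n_j)\cdot e_n\ge-\eta_n/2$.
Since $\mu$ has a density, there is $\eta>0$ such that every slab of width $2\eta$ has probability at most $c/2$.
Hence $-g_j(x^n)\cdot e_n\ge c\eta/2-\eta_n/2$ for large $n$, which contradicts $g(x^n)\to0$.

The claim shows that $\Mcal$ is closed.
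For $x\in\Mcal$, Jensen's inequality on each cell gives $\E\,\delta(x,\xi)\ge0$.
By Lemma~\ref{lem:screen}, $\Mcal$ is also bounded, and so it is compact.

\paragraph{Codes are not lost.}
Choose $R_0$ with $\Mcal\subset\{M<R_0\}$, and take $\psi$ from Lemma~\ref{lem:energy} with $\mathcal K=\{|y|\le R_0\}$.
By the first inequality of~\eqref{eq:increment}, the drift of $W$ at $x$ is at most $(a/b)\E\,\delta(x,\xi)$.
By Lemma~\ref{lem:screen}, it is at most $Ca$ everywhere, and at most $-a$ on $\{M>R\}$ for some $R>R_0$ independent of $a$.
By~\eqref{eq:flat}, it is at most $Ca^3$ on $\{M\le R_0\}$.
Summing these bounds along a trajectory and using Theorem~\ref{thm:stable}(b) gives
\[
\Pp(M(X)>R)\le C\,\Pp(R_0<M(X)\le R)+Ca^2 .
\]
We may assume that $N$ is open and contained in $\{M<R_0\}$.
By the claim above, $|g|\ge c_N>0$ on the codebooks in $\{M\le R\}\setminus N$ with distinct codes.
Therefore
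\begin{equation}\label{eq:outside}
\Pp(X\notin N)\le C\,\Pp(|g(X)|\ge c_N)+Ca^2 .
\end{equation}
With~\eqref{eq:gradient}, this proves the first assertion of the theorem.
With~\eqref{eq:growth}, it also gives $\E[D(X)\one\{X\notin N\}]=O(a)$.
On $\{X\in N\}$ we have $|\Delta|\le a(|\xi|+R_0)$. Hence
\begin{equation}\label{eq:remainder}
\E\bigl[|\Delta|^2\one\{X\notin N\}\bigr]+\E\bigl[|\Delta|^2\min(1,|\Delta|/\sqrt a)\bigr]=o(a^2).
\end{equation}

\paragraph{Local limits.}
Now assume that each $A_m$ is invertible.
The points of $\Mcal$ are then isolated, so $\Mcal$ is finite.
Take $N$ to be a union of small disjoint balls $N_m$ on which $|g(x)|\ge c|x-m|$.
Let $\nu_{a,m}$ be the law of $Z=(X-m)/\sqrt a$ restricted to the event $\{X\in N_m\}$.
By~\eqref{eq:gradient}, these measures have bounded second moments.
Any sequence $a\downarrow0$ therefore has a subsequence on which each $\nu_{a,m}$ converges weakly to a measure $\nu_m$.
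This limit has mass $w_m=\lim w_{a,m}$ and a finite second-moment matrix $\Sigma_m$, and $\sum_mw_m=1$.
It suffices to prove (a)--(c) along such subsequences.

For $\varphi\in C_c^\infty$, stationarity gives $\E[\varphi(Z+\Delta/\sqrt a)-\varphi(Z)]=0$.
Expand to second order and divide by $a$.
The remainder vanishes by~\eqref{eq:remainder}.
Uniformly for $Z$ in the support of $\varphi$, we have $g(X)/\sqrt a=A_mZ+o(1)$ and $a^{-2}\E[\Delta\Delta^T\mid X]=\Gamma_m+o(1)$. Thus
\[
\int\bigl\{-A_mz\cdot\nabla\varphi(z)+\tfrac12\tr(\Gamma_m\nabla^2\varphi(z))\bigr\}\,\nu_m(\mathrm dz)=0,
\]
and mollification extends this to $\varphi\in C_c^2$.
For a finite measure with finite second moment, this equation implies
\begin{equation}\label{eq:lyapunov}
A_m\Sigma_m+\Sigma_mA_m=w_m\Gamma_m,
\end{equation}
and it implies $\nu_m=w_m\mathsf N(0,S_m)$ when $A_m$ is positive definite \citep[Lemma~B.1]{LiWu2026}.
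The density is positive, so $\Gamma_m$ is positive definite.
Evaluating~\eqref{eq:lyapunov} on an eigenvector of $A_m$ with negative eigenvalue forces $w_m=0$.
This proves (a) and (b).

\paragraph{The energy balance.}
We follow the energy-matching argument of \citet{LiWu2026}, with~\eqref{eq:upper} in place of a global Hessian bound.
By stationarity,
\[
a\,\E|g(X)|^2=\E[\Phi(X+\Delta)-\Phi(X)-g(X)\cdot\Delta].
\]
Use Taylor's formula when $X$ is within distance $\eta$ of $\Mcal$ and $|\Delta|\le\eta$.
On the complement, use~\eqref{eq:upper} and~\eqref{eq:remainder}.
Letting $a\downarrow0$ and then $\eta\downarrow0$ gives
\[
\limsup\frac{\E|g(X)|^2}a\le\frac12\sum_mw_m\tr(A_m\Gamma_m)=\sum_m\int|A_mz|^2\,\nu_m(\mathrm dz),
\]
where the equality follows from~\eqref{eq:lyapunov}.
The nonnegative variables $|g(X)|^2/a$ converge in law, and the right side is the mean of their limit.
They are therefore uniformly integrable.

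It follows that $\Pp(|g(X)|\ge c_N)=o(a)$.
By~\eqref{eq:outside}, $\Pp(X\notin N)=o(a)$.
By~\eqref{eq:growth} and uniform integrability, $\E[D(X)\one\{X\notin N\}]=o(a)$.
On $N_m$ we have $|Z|^2\le C|g(X)|^2/a$, so uniform integrability also applies to the quadratic expansion of $D$:
\[
a^{-1}\E[(D(X)-D(m))\one\{X\in N_m\}]\longrightarrow\tr(A_m\Sigma_m)=\tfrac12w_m\tr\Gamma_m=\tfrac12w_mD(m).
\]
Since $\Pp(X\in N_m)=w_{a,m}+o(a)$, summing over $m$ proves~\eqref{eq:excess}.\qed

\section{Verification of the examples}\label{app:examples}
\paragraph{Gaussian mixtures.}
Let the components have positive definite covariances $\Sigma_l$.
Take the norm whose unit ball is the convex hull of the ellipsoids $\{z^T\Sigma_l^{-1}z\le1\}$, and take $Q(t)=e^{-t^2/2}$.
Let $G$ be a standard Gaussian vector.
Since $\norm z^2\le z^T\Sigma_l^{-1}z$ for every $l$,
\[
\mu\{\norm z>\tau t\}\le\Pp(|G|>\tau t-C)\le C_\tau Q(t).
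\]
A half-space that meets $\{\norm z\le t\}$ meets one of the ellipsoids dilated by $t$.
Its probability is thus at least $c\,\Pp(G_1\ge t+C)\ge Q(\tau t)/C_\tau$.

\paragraph{Elliptical laws.}
Take $\norm z=|A^{-1}z|$, so that $\norm\xi=R$.
The upper bound in~\eqref{eq:tail} is immediate.
For a half-space meeting $\{\norm z\le t\}$, there is a unit vector $e$ such that $\xi$ lies in it whenever $R\Theta\cdot e\ge t$.
Its probability is therefore at least $\Pp(R>\tau t)\Pp(\Theta\cdot e\ge1/\tau)$.

\paragraph{Critical steps.}
In the order of Table~\ref{tab:examples}, the local indices $\alpha_Q(t)$ are
\[
t^2,\qquad \kappa t^\kappa,\qquad 2\kappa\log t,\qquad \kappa(1+\log\log t),\qquad \sqrt{\log\log t}+\frac1{2\sqrt{\log\log t}},\qquad \nu .
\]
Each is eventually nondecreasing, and we extend $Q$ as a constant to smaller $t$.
Now use $v_\theta(t)=\exp(-\int_{\theta t}^t\alpha_Q(u)\dd u/u)$.
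In the first three cases $v_\theta$ decays at least polynomially for every $\theta<1$, so $a_c=2$.
In the fourth, $v_\theta(t)\asymp(\log t)^{-\kappa\log(1/\theta)}$.
This is integrable against $\mathrm dt/t$ at infinity exactly when $\theta<e^{-1/\kappa}$, so $a_c=2e^{-1/\kappa}$.
In the last two cases $v_\theta(t)\ge1/\log t$ for large $t$ and every $\theta$, so $a_c=0$.

\end{document}
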